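# Local Search for 2-Correlation-Clustering on Complete Graphs: A 5/3-Approximation and a Deterministic Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman, Saunderson and Wirth proved that their local-search algorithm PASTA-toss is a 2-approximation for 2-Correlation-Clustering (2CC) on complete graphs, and left open whether the factor is tight. We show that the unmodified algorithm is a 5/3-approximation. This factor is exact for the starting point that their proof considers, and the full algorithm has no guarantee better than 3/2.

We then give a second local search, which finds a $(1+\varepsilon)$-approximation on complete graphs *deterministically*, in time $O(n^2)+2^{O(1/\varepsilon^2)}$ on a word RAM. To our knowledge, this running time was previously achieved only with randomisation, by Karpinski and Schudy.

## 1 Introduction

In 2CC, each pair of items is marked as similar or dissimilar, and the items must be divided into two groups that contradict as few marks as possible. We study how well this can be done by deterministic algorithms that move one item at a time.

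### 1.1 The 2CC Problem

Throughout, the input is a complete graph on a set $V$ of $n$ vertices, with edges labelled $+1$ or $-1$. We store the labels in a symmetric matrix $A$ with zero diagonal. A *clustering* is a vector $x\in\{-1,+1\}^V$, and it *violates* the edge $uw$ if $A_{uw}\ne x_ux_w$. The number of violated edges is
$$\mathrm{cost}(x)=\tfrac14\big(n(n-1)-x^\top Ax\big).$$
We write $\mathrm{cost}^*$ for the minimum cost. Running times refer to the usual word RAM, with words of $\Theta(\log n)$ bits.

### 1.2 Related Work

Bansal *et al.* [1] gave a simple 3-approximation. Coleman, Saunderson and Wirth [2] followed it with a local search, called the result PASTA-toss, and proved a factor of 2. We know of no later improvement to that analysis.

Better factors are available from sampling. Giotis and Guruswami [3] gave a PTAS. Karpinski and Schudy [4] obtained the best running time that we know of, $O(n^2)+2^{O(1/\varepsilon^2)}$. Their scheme is randomised, as is the additive approximation algorithm of Mathieu and Schudy [5] on which it relies.

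Deterministic additive approximations can be obtained from weak regularity decompositions [6]. Fox, Lovász and Zhao [7] compute one with $O(\varepsilon^{-16})$ terms in time $\varepsilon^{-O(1)}n^2$. Recently, Ivan and Vladu [8] obtained $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ terms in time $\widetilde O(n^2\varepsilon^{-6}+\varepsilon^{-O(1)})$. The standard optimisation over a decomposition is exponential in the number of terms, so this route loses in both parts of the randomised bound. Grossman and Moshkovitz [9] derandomise an algorithm for dense MaxCut by other means, but their deterministic algorithm is non-uniform.

### 1.3 Our Results

We first prove that PASTA-toss is a 5/3-approximation on complete graphs, however it breaks ties (Theorem 1). The proof in [2] examines one moment of one run. Ours follows the same run further, and balances the progress it makes against the cost that the optimum must pay to lead it astray. For that run the factor 5/3 is exact. For the algorithm as a whole we give a lower bound of 3/2.

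We then remove the randomness from the result of Karpinski and Schudy for 2CC, with no loss in the time bound (Theorem 3). In particular, the constant in the $O(n^2)$ term does not depend on $\varepsilon$. The main step, Theorem 2, also gives a deterministic additive $\varepsilon n^2$-approximation for unweighted MaxCut in the same time.

### 1.4 Layout of the Paper

Section 2 recalls the algorithms of [1, 2]. Section 3 contains the upper and lower bounds for PASTA-toss. Section 4 develops the approximation scheme, and Section 5 concludes.

## 2 Algorithms for 2CC

### 2.1 Pick-a-Vertex

A vertex $v$, the *pivot*, defines the clustering with $x_v=1$ and $x_u=A_{uv}$ for $u\neq v$. The algorithm of [1] returns the cheapest of these $n$ clusterings.

### 2.2 Local Search

To *toss* a vertex $u$ is to change the sign of $x_u$. This lowers the cost by the *gain*
$$g(u)=-x_u(Ax)_u,$$
which is the number of violated edges at $u$ minus the number of satisfied ones. A toss changes the gain of every other vertex by $\pm2$. The procedure LocalSearch is steepest descent:

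> While some gain is positive, toss a vertex of largest gain.

Ties may be broken arbitrarily.

### 2.3 PASTA-toss

On a complete graph, the algorithm of [2] is the following.

> Run LocalSearch from the clustering of each pivot, and output the cheapest of the $n$ results.

## 3 PASTA-toss is a 5/3-approximation

### 3.1 Switching

As in [2], we begin by normalising the optimum. Let $x^*$ be optimal and $D=\mathrm{diag}(x^*)$. Replacing $A$ by $DAD$, and each clustering $x$ by $Dx$, preserves all costs and gains. It also sends the clustering of each pivot to the new clustering of that pivot, up to a global sign. For the upper bound we may therefore assume that the all-ones clustering is optimal.

We describe a clustering by the set $Y=\{u:x_u=-1\}$, and put $y=|Y|$. Let $N(u)$ be the set of vertices joined to $u$ by a negative edge. Write $d(u)=|N(u)|$ for the *degree* of $u$, and $\mu(u)=|N(u)\cap Y|$.

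A vertex in $Y$ meets $n-y-d(u)+2\mu(u)$ violated edges, and a vertex outside $Y$ meets $d(u)+y-2\mu(u)$. Hence
$$g(u)=\begin{cases} n+1-2y-2d(u)+4\mu(u), & u\in Y,\\ -n+1+2y+2d(u)-4\mu(u), & u\notin Y.\end{cases}\tag{1}$$
Let $\Delta(Y)=\mathrm{cost}(Y)-\mathrm{cost}(\emptyset)$. This is the number of positive edges leaving $Y$ minus the number of negative ones, so
$$\Delta(Y)=\sum_{u\in Y}\big(n-y-2d(u)+2\mu(u)\big)=\sum_{u\in Y}\Big(\frac{g(u)}2+\frac{n-1}2-d(u)\Big).\tag{2}$$
Identities (1) and (2) hold whether or not $Y=\emptyset$ is optimal.

Let $\beta$ be the minimum degree. Define the *excess* $e(u)=d(u)-\beta\geq0$, and let $e(S)=\sum_{u\in S}e(u)$. When $Y=\emptyset$ is optimal,
$$2\,\mathrm{cost}^*=\beta n+e(V).\tag{3}$$

### 3.2 Two Properties of Steepest Descent

Both lemmas below sum over the first half of a list. For an integer $b\ge1$, let $w_i=\min\{1,\,b/2-(i-1)\}$ for $1\le i\le\lceil b/2\rceil$. Then
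$$\sum_i w_i=\frac b2,\qquad \sum_i2(i-1)w_i=\int_0^{b/2}2\lfloor s\rfloor\,ds\le\frac{b^2}4.\tag{4}$$

The first lemma says that the search recovers the gain terms in (2), up to a quadratic loss.

**Lemma 1** *If LocalSearch passes through a set $B$ of size $b\geq1$ and ends at $\bar Y$, then*
$$\Delta(\bar Y)\le\sum_{u\in B}\Big(\frac n2-d(u)\Big)+\frac{b^2}4.$$

*Proof.* Let $g_1\ge\dots\ge g_b$ be the gains of the vertices of $B$ at the moment when $Y=B$. Let $\gamma_i\geq 0$ be the gain of the $i$th toss after that moment, with $\gamma_i=0$ if there is no such toss.

Fix $i\le b$. After at most $i-1$ tosses, one of the first $i$ vertices in this order has not moved, and its gain is at least $g_i-2(i-1)$. The search takes a largest gain, and stops only if no gain is positive. In both cases $\gamma_i\ge g_i-2(i-1)$. By (4) and the ordering of the $g_i$,
$$\Delta(B)-\Delta(\bar Y)\ge\sum_iw_i\gamma_i\ge\sum_iw_ig_i-\frac{b^2}4\ge\frac12\sum_{i=1}^bg_i-\frac{b^2}4.$$
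Now substitute (2) for $\Delta(B)$. □

The second lemma shows that, when $\beta$ is small, the set $Y$ can stay large only if the total excess is large.

**Lemma 2** *Suppose that LocalSearch passes through a set $B$ of size $\beta\ge1$, and that all later sets have size at least $\beta$. Then*
$$\frac{\beta n}2-\frac{9\beta^2}4\le e(V)+e(B).$$

*Proof.* Let $z_1,\dots,z_p$ be the distinct vertices outside $B$ that are tossed after the search reaches $B$, in order of their first such toss. For $i>p$, read $e(z_i)$ as zero. We claim that, for $1\le i\le\lceil\beta/2\rceil$,
$$n-4\beta-2(i-1)\le e(z_i)+\frac{4e(B)}\beta.\tag{5}$$

Let $Y$ be the set just before that first toss of $z_i$, or the final set if $i>p$. At most $i-1$ of its members lie outside $B$. Therefore
$$y\le\beta+i-1\qquad\text{and}\qquad |Y\cap B|\ge\beta-(i-1)\ge\beta/2.$$
So some $u\in Y\cap B$ has $e(u)\le2e(B)/\beta$. By (1), $g(u)\ge n+1-2y-2d(u)$.

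If $i\le p$, the search chose $z_i$ when it could have chosen $u$, and so
$$-n+1+2y+2d(z_i)\ge g(z_i)\ge g(u)\ge n+1-2y-2d(u).$$
This gives $e(z_i)+e(u)\ge n-2\beta-2y$. If $i>p$, then $g(u)\le0$, which gives $2e(u)\ge n-2\beta-2y$. In both cases (5) follows.

Multiply (5) by the weights $w_i$ for $b=\beta$, and sum. By (4),
$$\frac\beta2(n-4\beta)-\frac{\beta^2}4\le e(V\setminus B)+2e(B),$$
which is the stated inequality. □

### 3.3 Proof of the Approximation Factor

Call a pivot *best* if, for some optimal clustering, no vertex meets fewer violated edges than it does. This is the pivot analysed in [2].

**Theorem 1** *On a complete graph, every run of LocalSearch from a best pivot ends with cost at most $\frac53\mathrm{cost}^*$. Hence PASTA-toss is a 5/3-approximation on complete graphs.*

*Proof.* After switching, $Y=\emptyset$ is optimal and the pivot $v$ has degree $\beta$. The run starts at $N(v)$, which has size $\beta$. If $\beta=0$ this start is optimal, so let $\beta\ge1$. Let $\bar Y$ be the final set.

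Suppose first that $y=|\bar Y|\le\beta$. Every $u\in\bar Y$ has $g(u)\le0$, so its term in (2) is at most $n/2-\beta$. By (1), the same term equals $g(u)-1+y-2\mu(u)$, which is at most $\beta$. Each term is therefore at most $n/4$. By (3), $\Delta(\bar Y)\le\beta n/4\le\frac12\mathrm{cost}^*$.

Otherwise, let $B$ be the last set of size $\beta$ in the run. Sizes change by one at each toss, so all later sets are larger. Lemma 1 gives
$$\Delta(\bar Y)\le\frac{\beta n}2-\frac{3\beta^2}4-e(B).$$
Applying Lemma 2 and then (3),
$$3\Delta(\bar Y)\le\beta n+\Big(\frac{\beta n}2-\frac{9\beta^2}4\Big)-3e(B)\le\beta n+e(V)=2\,\mathrm{cost}^*.\qquad\square$$

### 3.4 Lower Bounds

In the two examples below we list only the negative edges. Neither example depends on how ties are broken.

**Proposition 1** *There are complete instances on which the run from a best pivot has cost $(5/3-o(1))\,\mathrm{cost}^*$.*

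*Proof.* Let $q$ be large and even, and let $n=10q$. The vertices are $v$, a set $B$ of size $2q$, vertices $z_0,\dots,z_q$, and a set $L$ of size $7q-2$.

Join $v$ to all of $B$. Give each vertex of $B$ exactly $2q-1$ neighbours in $L$, and then give each $z_i$ exactly $4q+1-2i$ neighbours in $L$, dealing out the endpoints cyclically around $L$. There are $7q^2+2q+1$ such edges. So each vertex of $L$ receives $q$ or $q+1$ of them, at least $q/2$ of which come from $B$. Finally, place a $q$-regular graph on $L$. Then $\beta=d(v)=2q$, and $\mathrm{cost}(\emptyset)=\frac{21}2q^2+O(q)$.

The number of negative edges leaving a set of size $s\le5q$ is at most
$$\min\{(4q+1)s,\ (2q+1)s+q(q+1)\}\le s(n-s)/2.$$
Here we use the first expression for $s\le q$, and the second for $q\le s\le5q$. Thus $Y=\emptyset$ is optimal and $v$ is a best pivot.

The run from $v$ starts at $B$. Suppose that $Y=B\cup\{z_0,\dots,z_{t-1}\}$, where $0\le t\le q+1$. By (1):

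- each vertex of $Y$ has gain at most $2q+1-2t$;
- for $i\ge t$, the vertex $z_i$ has gain $2q+3+2t-4i$;
- each $u\in L\cup\{v\}$ has gain at most $5-4\mu(u)<0$.

So the search tosses $z_0,\dots,z_q$ in turn, and stops. The final set has $3q+1$ vertices, and $7q^2+O(q)$ negative edges leave it. Hence $\Delta=21q^2-14q^2+O(q)$, and the ratio tends to $1+7/(21/2)=5/3$. □

**Proposition 2** *There are complete instances on which PASTA-toss has cost at least $(3/2-o(1))\,\mathrm{cost}^*$.*

*Proof.* Let $S=\pm\{1,4,10,15\}\subset\mathbb Z_{32}$. Direct calculation gives
$$S+S=\pm\{0,2,3,5,6,7,8,9,11,12,13,14,16\}=\mathbb Z_{32}\setminus S.$$
Take $V=\mathbb Z_{32}\times\{1,\dots,q\}$, with $q$ large. Join $(a,i)$ to $(b,j)$ if $a-b\in S$, or if $a\ne b$ and $i=j$. Every degree is $8q+23$, so $\mathrm{cost}^*\le\mathrm{cost}(\emptyset)=128q^2+O(q)$.

By symmetry, it suffices to consider the pivot $(0,1)$. Its starting set consists of $K=S\times\{1,\dots,q\}$ and 23 further vertices. While $Y$ consists of $K$ and some of these 23 vertices, (1) gives $g(u)=4\mu(u)+O(1)$ inside $Y$, and $g(u)=-4\mu(u)+O(1)$ outside. The formula for $S+S$ shows that $\mu(u)=O(1)$ for $u\in K$, and that $\mu(u)\ge q$ for $u\notin K$.

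The search therefore removes the 23 vertices and reaches $K$. Each vertex of $K$ now has $\mu(u)=7$ and gain $-17$, so the search stops. By (2), $\Delta(K)=64q^2+O(q)$. □

## 4 The Guided-toss Algorithm

Proposition 2 shows that a factor close to 1 needs a different search. We will toss vertices under a family of *concave* objectives, for which local optima are nearly global.

Until Section 4.3, the goal is to maximise
$$F(x)=x^\top Mx+b^\top x,\qquad x\in\{-1,+1\}^n.$$
Here $M$ is symmetric with entries in $\{-1,0,1\}$, and $b$ is a vector of integers that each occupy $O(1)$ words. The accuracy parameter $k$ is a power of 16, larger than a suitable absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Note that $\|M\|_F\le n$.

### 4.1 A Low-Rank Approximation

We use the shrinking step of Liberty's Frequent Directions algorithm [10]. Applied directly, that algorithm would take $O(kn^2)$ time. We remove the factor $k$ by combining fast matrix multiplication [11] with table look-up in the style of the Four Russians and mailman methods [12].

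**Lemma 3** *For $n\ge k$, one can compute $k\times n$ matrices $P$ and $R$, deterministically and in time $O(n^2)+2^{O(k)}$, such that*

1. $\|M-(P^\top P-R^\top R)\|\le3n/\sqrt k$;
2. $\|P^\top P\|_F\le2n$ *and* $\|R^\top R\|_F\le2n$;
3. $\|Px\|_1\le2k^{1/4}n$ *for every* $x\in\{-1,+1\}^n$.

*Proof.* We argue in exact arithmetic, and deal with precision at the end.

It suffices to find a matrix $Q$ with at most $k$ orthonormal columns, together with $Q^\top MQ$, such that the projection $\Pi=QQ^\top$ satisfies
$$\|M(I-\Pi)\|\le n\sqrt{2/k}.\tag{6}$$
Indeed, (6) gives $\|M-\Pi M\Pi\|\le2\sqrt2\,n/\sqrt k$. Diagonalising $Q^\top MQ$ gives $\Pi M\Pi=\sum_j\nu_jq_jq_j^\top$, with at most $k$ orthonormal vectors $q_j$ and $\sum_j\nu_j^2\le n^2$. Put the row $\sqrt{|\nu_j|}\,q_j^\top$ into $P$ if $\nu_j>0$, and into $R$ otherwise, and pad with zero rows. Properties 1 and 2 follow. By Cauchy–Schwarz, $\|Px\|_1\le(\sum_j|\nu_j|)^{1/2}\|x\|\le k^{1/4}n$, which gives property 3.

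If $n<4^k$, we diagonalise $M$ in time $n^{O(1)}=2^{O(k)}$, and keep the $k$ eigenvectors whose eigenvalues are largest in absolute value. These satisfy (6). From now on, assume that $n\ge4^k$.

*Shrinking.* Let $X$ have more than $k$ rows, and write $XX^\top=U\Lambda U^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $\theta=\lambda_{k+1}$. Let $D$ be diagonal, with $D_{jj}=\sqrt{1-\theta/\lambda_j}$ if $\lambda_j>\theta$, and $D_{jj}=0$ otherwise. To *shrink* $X$ is to replace it by $X'$, the first $k$ rows of $DU^\top X$. The loss
$$X^\top X-X'^\top X'=X^\top U(I-D^2)U^\top X$$
is positive semidefinite. Its nonzero eigenvalues are those of
$$(I-D^2)^{1/2}\,U^\top XX^\top U\,(I-D^2)^{1/2}=\mathrm{diag}(\min\{\lambda_j,\theta\}).\tag{7}$$
So the norm of the loss is at most its trace divided by $k$.

Divide the rows of $M$ into groups of $\ell=k^2$, padding with zeros where needed. In the first phase, shrink each group. In the second phase, repeatedly shrink $2k$ of the remaining rows, until a matrix $C$ with $k$ rows is left. The losses sum to $M^\top M-C^\top C$, and their traces sum to at most $n^2$. Thus
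$$\|M^\top M-C^\top C\|\le n^2/k.$$
Let $Q$ consist of the right singular vectors of $C$ with singular value at least $n/\sqrt k$. A unit vector $w$ orthogonal to them has $\|Mw\|^2\le\|Cw\|^2+n^2/k\le2n^2/k$. This proves (6).

*Running time.* There are $O(n)$ diagonalisations, each of order at most $\ell=O(\log^2n)$, so their total cost is $n\log^{O(1)}n$. The second phase makes $O(n/k^2)$ shrinks, whose matrix products cost $O(k^2n)$ each. Obtaining $Q$ from $C$, and $P,R$ from $Q^\top M$, costs $O(k^2n)$. Two kinds of product remain.

(a) *The matrices $XX^\top$ of the first phase.* Cut $M$ into $\ell\times\ell$ blocks, again padding with zeros. It suffices to multiply every block by its transpose, since the results can be added in $O(n^2)$ time.

By [11], one such product is computed by a straight-line program with $O(\ell^{2.4})$ additions and multiplications, whose constants come from a fixed finite set of rationals. We run it modulo a prime $p$ with $2\ell<p\le4\ell$. As $k$ is large, $p$ divides none of the denominators. The outputs lie in $[-\ell,\ell]$, so their residues determine them.

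A string of $k$ bits holds $s=\Theta(k/\log k)$ residues. We tabulate coordinatewise addition and multiplication for all pairs of such strings, in time $4^kk^{O(1)}=O(n^2)$. The program can now process $s$ blocks at once, with one look-up per operation. Since $\ell^{0.4}=k^{0.8}=O(s)$, a batch takes $O(s\ell^2)$ time, including packing and unpacking. This is constant time per entry of $M$.

(b) *The matrices $X'$ of the first phase, and $Q^\top M$.* Each is the product of a real matrix with at most $k$ rows and a matrix formed from rows of $M$. Cut the latter into strips of $k$ rows. A column of a strip has only $3^k$ possible values, and we tabulate their images in $O(k^23^k)$ time. Each column is then read, looked up and added to the result in $O(k)$ time. As $k3^k=O(n)$, a strip costs $O(kn)$, and the total is $O(n^2)$.

*Precision.* We use fixed-point numbers with $O(\log n)$ bits. For any constant $c$, a symmetric matrix with polynomially bounded entries can be diagonalised with backward error $n^{-c}$, in time polynomial in its order and in $\log n$. Jacobi's method suffices [13].

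We define $D$ from the computed eigenvalues, replacing negative ones by zero. Its entries lie in $[0,1]$, so the backward error is not amplified in (7). In forming $Q$ we divide only by singular values of at least $n/\sqrt k\ge1$. The errors in the losses add up over $O(n)$ shrinks. Hence each bound above changes by at most $n^{O(1)-c}$. For large $c$, this is covered by the slack left in properties 1–3. □

### 4.2 Tossing with a Guide

Let $\tilde F(x)=\|Px\|^2-\|Rx\|^2+b^\top x$, and put $\eta=n^2/\sqrt k$. By Lemma 3, $|F(x)-\tilde F(x)|\le3\eta$ for every clustering $x$. For $a\in\mathbb R^k$, define the concave function
$$\Phi_a(x)=\tilde F(x)-\|Px-a\|^2=2a^\top Px-\|a\|^2-\|Rx\|^2+b^\top x.$$
Enumerating the directions of the wrong curvature, and optimising over the others, is an established idea in indefinite quadratic programming [14] and for low-rank Ising models [15]. Here we need the enumeration to have size $2^{O(k)}$.

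A *guide* is a vector $a=nk^{-3/4}z$, where $z\in\mathbb Z^k$ and $\|z\|_1\le2k$. There are at most $2^k\binom{3k}k\le16^k$ guides.

**Lemma 4** *For every clustering $x$, some guide $a$ has $\Phi_a(x)\ge\tilde F(x)-\eta$.*

*Proof.* Round each coordinate of $Px$ towards zero, to a multiple of $nk^{-3/4}$. By property 3, the result $a$ is a guide. Moreover, $\|Px-a\|^2\le k\cdot n^2k^{-3/2}=\eta$. □

The algorithm Guided-toss is as follows.

> For each guide $a$, start from a clustering that maximises $b^\top x$. Sweep through the vertices, tossing each one whose toss raises $\Phi_a$ by more than $n/\sqrt k$. Repeat until a sweep makes at most $n/k$ tosses. Output the final clustering of the guide whose final value of $\Phi_a$ is largest.

Since $k$ is a power of 16, these computations are exact in fixed-point arithmetic.

**Lemma 5** *Let $n\geq k$. For each guide $a$, the sweeps take $O(k^3n)$ time. They end at a clustering $x$ with $\Phi_a(x)\ge\Phi_a(x')-25\eta$ for every clustering $x'$.*

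*Proof.* On clusterings, $|\Phi_a(x)-b^\top x|=O(\sqrt k\,n^2)$, by property 2 and the bound $\|a\|\le2k^{1/4}n$. The term $b^\top x$ starts at its maximum, so $\Phi_a$ rises by $O(\sqrt k\,n^2)$ in total. Each sweep but the last raises it by more than $n^2/k^{3/2}$. There are therefore $O(k^2)$ sweeps, and each takes $O(kn)$ time if we maintain $Rx$.

Let $W=R^\top R$, with rows $W_u$. Tossing $u$ changes $\Phi_a$ by $-2x_u\partial_u\Phi_a(x)-4W_{uu}$. Immediately after $u$ is visited, this quantity is at most $n/\sqrt k$, whether or not $u$ was tossed.

In the last sweep, the later tosses move $x$ by a vector of norm at most $2\sqrt{n/k}$. They therefore change $\partial_u\Phi_a$ by at most $4\|W_u\|\sqrt{n/k}$. So the final clustering satisfies, for every $u$,
$$-2x_u\partial_u\Phi_a(x)\le4W_{uu}+\frac n{\sqrt k}+8\|W_u\|\sqrt{n/k}.$$
The right-hand side is non-negative. Also, $\mathrm{tr}\,W\le\sqrt k\,\|W\|_F\le2\sqrt k\,n$, and $\sum_u\|W_u\|\le\sqrt n\,\|W\|_F\le2n^{3/2}$. By concavity,
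$$\Phi_a(x')-\Phi_a(x)\le\sum_{u:\,x'_u\ne x_u}-2x_u\partial_u\Phi_a(x)\le8\sqrt k\,n+\eta+16\eta\le25\eta.\qquad\square$$

**Theorem 2** *Let $M$ be a symmetric $n\times n$ matrix over $\{-1,0,1\}$, let $b$ be a vector of word-sized integers, and let $0<\delta\le1$. A clustering $x$ with $F(x)\ge\max F-\delta n^2$ can be found deterministically in time $O(n^2)+2^{O(1/\delta^2)}$.*

*Proof.* Take the least admissible $k\ge(32/\delta)^2$. If $n<k$, try all clusterings. Otherwise run Guided-toss. By Lemmas 3 and 5, the time is $O(n^2)+2^{O(k)}+O(16^kk^3n)$. The last term is $O(n^2+256^kk^6)$.

Let $x$ be the output and $a$ its guide. Let $x^*$ maximise $F$, and let $a^*$ be the guide that Lemma 4 provides for $x^*$. Then
$$F(x)\ge\Phi_a(x)-3\eta\ge\Phi_{a^*}(x^*)-28\eta\ge\tilde F(x^*)-29\eta\ge F(x^*)-32\eta.$$
Finally, $32\eta\le\delta n^2$. □

Taking $b=0$, and $-M$ to be an adjacency matrix, gives the result for MaxCut stated in Section 1.3.

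### 4.3 The Approximation Scheme

To turn additive error into relative error, we fix the vertices whose side is evident and optimise over the rest. This step follows Karpinski and Schudy [4], with a coarse application of Theorem 2 in place of their random sample.

**Lemma 6** *For $n\ge4$, one can find a set $T\subseteq V$ and an assignment of signs to $V\setminus T$, deterministically and in $O(n^2)$ time, such that the assignment extends to an optimal clustering and $\mathrm{cost}^*\ge|T|^2/64$.*

*Proof.* Theorem 2, with $M=A$, $b=0$ and $\delta=1/16$, gives a clustering $x$ with $\mathrm{cost}(x)\le\mathrm{cost}^*+n^2/64$. If $\mathrm{cost}(x)>n^2/32$, take $T=V$.

Otherwise, let $x^*$ be optimal, with its global sign chosen so that it differs from $x$ on $s\le n/2$ vertices. Each edge between these vertices and the others is violated by exactly one of $x$ and $x^*$. Hence $s(n-s)\le n^2/16$, and so $s\le n/8$. It follows that $|(Ax)_u-(Ax^*)_u|\le n/4$ for all $u$.

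Let $T=\{u:|(Ax)_u|\le n/4\}$, and give each $u\notin T$ the sign of $(Ax)_u$. For such a vertex, $(Ax^*)_u$ is nonzero and has that same sign. As no toss improves $x^*$, this sign is $x^*_u$.

Each $u\in T$ has $|(Ax^*)_u|\le n/2$, so $x^*$ violates at least $(n/2-1)/2\ge n/8$ edges at $u$. Thus $\mathrm{cost}^*\ge|T|n/16\geq |T|^2/64$. □

**Theorem 3** *For every $0<\varepsilon\le1$, 2CC on complete graphs has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $O(n^2)+2^{O(1/\varepsilon^2)}$ on a word RAM. The implied constants are absolute.*

*Proof.* We may assume that $n\geq4$. Apply Lemma 6. With the signs outside $T$ fixed, the cost is a constant minus $F(x_T)/4$, where $M=A_{T,T}$ and $b=2A_{T,V\setminus T}\,x_{V\setminus T}$. Theorem 2 with $\delta=\varepsilon/16$ gives a clustering of cost at most
$$\mathrm{cost}^*+\varepsilon|T|^2/64\le(1+\varepsilon)\,\mathrm{cost}^*.\qquad\square$$

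The quadratic term is necessary for any deterministic algorithm with a factor below 3. On the all-positive instance, such an algorithm must output a single cluster. If it reads at most $n(n-1)/8$ labels, then at some vertex it reads at most $(n-1)/4$. Make the unread edges at that vertex negative. The output is unchanged and now costs at least $3(n-1)/4$, whereas separating that vertex costs at most $(n-1)/4$.

## 5 Conclusions

On complete graphs, the worst-case factor of PASTA-toss lies between 3/2 and 5/3, and that of a run from a best pivot is exactly 5/3. Tossing under concave objectives reaches $1+\varepsilon$ deterministically, within the time bound of Karpinski and Schudy. The constants in this second algorithm are large, and we make no claim that it is practical.

### 5.1 Further Work

The exact factor of PASTA-toss remains open. By Proposition 1, a proof of a factor below 5/3 cannot rest on an arbitrary best pivot alone. It would also be interesting to extend Theorem 3 to more than two clusters.
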